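# Prescribed coefficients in the Fabian–Revalski variational principle: a Hausdorff measure criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabian and Revalski proved that in a reflexive Banach space with Kadec–Klee norm the problem of minimizing $f+c\|\cdot-u\|^2$ is well-posed for residually many centres $u$ and, for each of them, for a residual set of coefficients $c$ depending on $f$ and $u$. We show that this set can be made to contain any prescribed $\sigma$-compact set $K\subset(0,\infty)$ which satisfies a covering condition of Hausdorff type, determined by the modulus of asymptotic smoothness of the space. In infinite-dimensional $L_p$ spaces the condition is also necessary. For $1<p\le 3/2$, such a set $K$ can be prescribed if and only if its Hausdorff measure of dimension $(p-1)/(2-p)$ is zero. For $3/2<p<\infty$ one can take $K=(0,\infty)$. The negative part holds for every equivalent norm.

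*Mathematics Subject Classification:* 46B20, 49J52, 49K40, 28A78.

## 1. Introduction and main results

In 1978, Lau [L] proved that in a reflexive space with Kadec–Klee norm, residually many points have a nearest point in a given nonempty closed set. Konyagin [K] showed that both assumptions are needed. Fabian and Revalski [FR, Theorem 1] found the analytic form of these results: a space $X$ is reflexive and Kadec–Klee if and only if, for every Lipschitz function $f$, there is a residual set of centres $u$, each with a residual set $R_u\subset(0,\infty)$ of coefficients $c$ for which minimizing $f+c\|\cdot-u\|^2$ is well-posed. For lower semicontinuous functions bounded below, they obtained $R_u$ residual in an interval $(0,a_u)$.

Their argument does not tell whether a given coefficient belongs to $R_u$; see [FR, Remark 6]. Fabian [F] then proved generic attainment of the infimum for one fixed coefficient, and hence for countably many. Further results for a fixed perturbation are in [CF] and [CJTZ], and porosity results for nearest points are in [RZ]. A countable intersection of residual sets cannot handle uncountably many coefficients, and we know of no earlier result that does.

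This note asks which sets of coefficients can be prescribed, independently of $f$ and $u$. Our condition uses the modulus of asymptotic smoothness (see [JLPS])
$$\bar\rho(t)=\sup_{\|x\|=1}\ \inf_Y\ \sup_{z\in B_Y}\|x+tz\|-1,$$
where $Y$ runs through the closed subspaces of finite codimension in $X$.

Call $K\subset(0,\infty)$ **$X$-null** if for every $\eta>0$ there are countably many intervals $I_j$ covering $K$, of lengths $0\le|I_j|\le1$, and numbers $w_j>0$ such that
$$\sum_jw_j<\eta\qquad\text{and}\qquad \bar\rho(w_j|I_j|)\le w_j^2|I_j|\quad\text{for all }j.$$
Countable sets are always $X$-null. Suppose that $\bar\rho(t)\le Ct^p$ on $[0,1]$, where $1<p<2$. The choice $w_j=(C|I_j|^{p-1})^{1/(2-p)}$ shows that $K$ is $X$-null whenever
$$\mathcal H^{d(p)}(K)=0,\qquad d(p):=\frac{p-1}{2-p},$$
where $\mathcal H^d$ is the $d$-dimensional Hausdorff measure.

Let $\mathcal F(X)$ denote the class of proper lower semicontinuous functions $f:X\to(-\infty,+\infty]$ such that $f+c\|\cdot\|^2$ is bounded below for every $c>0$. It contains both classes of functions considered in [FR].

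**Theorem 1.** *Let $X$ be a Banach space and let $K\subset(0,\infty)$ be a $\sigma$-compact $X$-null set. The following are equivalent.*

*(i) $X$ is reflexive and its norm is Kadec–Klee.*

*(ii) For every $f\in\mathcal F(X)$ there is a residual set $\Omega\subset X$ such that, for every $u\in\Omega$, the set*
$$R_u=\{c>0:\ \text{minimizing } f+c\|\cdot-u\|^2\text{ is well-posed}\}$$
*is a dense $G_\delta$ subset of $(0,\infty)$ containing $K$.*

For countable $K$ this is essentially contained in [FR] and [F]. The new content concerns uncountable $K$; uncountable $X$-null sets exist exactly when $X$ is asymptotically uniformly smooth (Remark 1). The next theorem shows that the exponent $d(p)$ is exact, including the critical case.

**Theorem 2.** *Let $1<p\le3/2$. Let $X$ be a Banach space admitting norm-one functionals $e_1^*,e_2^*,\dots$ with $\sum_n|e_n^*(x)|^p<\infty$ for every $x\in X$. Let $K\subset(0,\infty)$ be compact, with $\mathcal H^{d(p)}(K)>0$. Then there are a bounded Lipschitz function $f$ on $X$ and an open ball $U$ such that, for every $u\in U$, the set*
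$$\{c\in K:\ f+c\|\cdot-u\|^2\text{ does not attain its infimum}\}$$
*has positive $\mathcal H^{d(p)}$-measure.*

**Corollary 1.** *Let $X$ be an infinite-dimensional space $L_p(\nu)$, $1<p<\infty$, and let $K\subset(0,\infty)$ be $\sigma$-compact. The following are equivalent.*

*(a) Either $p>3/2$, or $p\le3/2$ and $\mathcal H^{d(p)}(K)=0$.*

*(b) Statement (ii) of Theorem 1 holds.*

*(c) $X$ has an equivalent norm $|\cdot|$ such that, for every bounded Lipschitz $f$, there is a dense set of points $u$ at which $f+c|\cdot-u|^2$ attains its infimum for all $c\in K$.*

For example, a translate of the middle-thirds Cantor set can be prescribed in $\ell_p$ exactly when $p>1+\log2/\log6$. In $\ell_{3/2}$, the $\sigma$-compact sets that can be prescribed are the Lebesgue null ones.

All spaces are real and nonzero, and $B_X$ is the closed unit ball. A norm is *Kadec–Klee* if weak convergence of a sequence, together with convergence of the norms to the norm of the limit, implies norm convergence. As in [FR], a minimization problem is *well-posed* if each minimizing sequence has a norm cluster point.

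The function $\bar\rho$ is nonnegative, nondecreasing and at most twice the usual modulus of smoothness [JLPS]. If $(z_n)\subset B_X$ is weakly null, its distance from any finite-codimensional closed subspace tends to zero. Hence $\limsup\|x+tz_n\|\le1+\bar\rho(t)$ for $\|x\|=1$ and, by convexity, for $\|x\|\le1$. Writing $N_a(x)=\max\{\|x\|,a\}$ for $a>0$, we obtain by scaling
$$\limsup_nN_a(x+tz_n)\le N_a(x)\big(1+\bar\rho(t/a)\big),\qquad x\in X,\ t>0.\tag{1}$$

Several ideas below have earlier sources. Moving the centre towards an almost nearest point goes back to Stechkin [S]. The competition between asymptotic smoothness and the dimension of a parameter set is a main theme of Lindenstrauss, Preiss and Tišer [LPT]. Exceptional sets built by attaching holes to successive coordinates appear in [PT] and [MM], and Duda [D] applied the latter construction to nearest points.

We need two elementary lemmas.

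**Lemma 1.** *Let $K$ be $X$-null. If $\liminf_{t\downarrow0}\bar\rho(t)/t>0$, then $K$ is countable. If this lower limit is zero and $K$ is nonempty and compact, then for every $A\in\mathbb N$ there are finitely many triples $(c_j,t_j,w_j)\in K\times(0,1]\times(0,\infty)$ such that*
$$\sum_jw_j\le\frac1A,\qquad\bar\rho(t_j)\le w_jt_j,\qquad K\subset\bigcup_j\Big[c_j-\frac{t_j}{Aw_j},\ c_j+\frac{t_j}{Aw_j}\Big].$$

*Proof.* For a nondegenerate interval in the definition, $t=w_j|I_j|$ satisfies $0<t<\eta$ and $\bar\rho(t)/t<\eta$. In the first case this is impossible for small $\eta$, so $K$ is countable.

In the second case take a cover with $\eta=1/(2A^2)$. Each degenerate interval can be enlarged to a nondegenerate one satisfying the condition with the same $w_j$. Put $t_j=w_j|I_j|$. Replace each $I_j$ by the concentric open interval of twice its length, and select a finite subcover. Split each selected interval into $2A$ equal pieces; they have length $t_j/(Aw_j)$. From each piece meeting $K$ choose a point of $K$, and attach to it the numbers $t_j,w_j$. ∎

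For a continuous function $v$ on a compact interval $J$, put
$$v^*(s)=\max_{c\in J}\,(v(c)-cs),\qquad s\in\mathbb R.$$

**Lemma 2.** *Let $v$ be continuous and concave on $J$. Let $\ell\ge v$ be affine, with slope $s_0$, and let $\ell(c_0)=v(c_0)$. Let $\beta,\tau>0$, let $c_1\in J$ satisfy $|c_1-c_0|\le\tau$, and put $\tilde v=\min\{v,\ell-4\beta\}$. Then either $\tilde v(c_1)\le v(c_1)-2\beta$, or $\tilde v^*\le v^*-\beta$ on an interval of length $\beta/\tau$ with endpoint $s_0$.*

*Proof.* If $(\ell-v)(c_1)\le2\beta$, the first alternative holds. Otherwise $c_1\ne c_0$, and by symmetry we may assume $c_1>c_0$. For $s\in[s_0-\beta/\tau,s_0]$ and $c\in J$,
$$\ell(c)-cs\le v^*(s)+(s_0-s)(c-c_0).$$
For $c\le c_1$ this gives $\tilde v(c)-cs\le v^*(s)-3\beta$. For $c>c_1$, convexity of $\ell-v$ gives $(\ell-v)(c)\ge2\beta(c-c_0)/(c_1-c_0)$. Therefore
$$v(c)-cs\le v^*(s)-\beta\frac{c-c_0}{c_1-c_0}\le v^*(s)-\beta.\qquad∎$$

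The following proposition is the main part of Theorem 1. The general exponent $q$ will be used in Section 2.

**Proposition 1.** *Let $X$ be reflexive and Kadec–Klee, with $\liminf_{t\downarrow0}\bar\rho(t)/t=0$. Let $K$ be a nonempty compact $X$-null set, $q\ge1$, $D\subset X$ nonempty and bounded, and $g:D\to\mathbb R$ bounded below. Then for residually many $u\in X$ and all $c\in K$, every minimizing sequence for $g+c\|\cdot-u\|^q$ on $D$ has a norm cluster point in $X$.*

*Proof.* **Step 1.** Consider integers $m$ so large that $D\subset mB_X$ and $K\subset J:=[1/m,m]$. Let $E_m$ consist of the points $u$ with $\|u\|<m$ for which there are $c_0\in K$ and a minimizing sequence $(x_n)$ for $g+c_0\|\cdot-u\|^q$ satisfying
$$x_n\to x\ \text{weakly},\qquad\|x_n-u\|\to r,\qquad\|x-u\|\le r-\tfrac1m\tag{2}$$
for some $x$ and $r$. By reflexivity and the Kadec–Klee property, every $u$ at which the conclusion fails belongs to some $E_m$.

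We show that $E_m$ is nowhere dense. Suppose it is dense in an open ball $U$ with centre $u_0$ and radius $2\delta$, where $\delta\le1/(2m)$. Put $Z=3mB_X$, so that $U\subset Z$, and put $N=N_{1/(2m)}$. Define
$$v_u(c)=\inf_{y\in D}\big(g(y)+cN(y-u)^q\big),\qquad u\in Z,\ c\in J.$$
This function is concave and $S$-Lipschitz in $c$, and $L$-Lipschitz in $u$, where $S=(4m)^q$ and $L=mq(4m)^{q-1}$.

**Step 2.** Take $u\in E_m\cap U$, with the data in (2). Then $1/m\le r\le2m$, and $\lambda=\lim g(x_n)$ exists in $\mathbb R$. The affine function $\ell(c)=\lambda+cr^q$ majorizes $v_u$. It agrees with $v_u$ at $c_0$, because $(x_n)$ is minimizing and $N\ge\|\cdot\|$. Its slope lies in $[0,S]$.

The vectors $z_n=(x_n-x)/(2m)$ form a weakly null sequence in $B_X$. For $t\in(0,1]$ put $u_n=u+tz_n\in Z$ and $\theta=t/(2m)$. Since
$$x_n-u_n=(1-\theta)(x_n-u)+\theta(x-u)$$
and $r-\theta/m\ge1/(2m)$, we have
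$$\limsup_nN(x_n-u_n)^q\le(r-\theta/m)^q\le r^q-\theta m^{-q}.$$
Thus $\limsup v_{u_n}(c)\le\ell(c)-4\kappa t$ on $J$, where $\kappa=m^{-q-2}/8$.

On the other hand, (1) applied to $y-u$, for each $y\in D$, gives
$$\limsup_nv_{u_n}(c)\le v_u(c)+2mL\bar\rho(t/\delta).$$
Put $\tilde v=\min\{v_u,\ell-4\kappa t\}$. All these functions of $c$ are $S$-Lipschitz, so the pointwise estimates imply
$$\limsup_n\max_J(v_{u_n}-\tilde v)\le2mL\bar\rho(t/\delta).\tag{3}$$
By (1) we also have
$$\limsup_nN_\delta(u_n-u_0)\le N_\delta(u-u_0)+2\delta\bar\rho(t/\delta).\tag{4}$$

**Step 3.** Choose an integer $A$ with $4mL(S+3)/A\le\kappa^2\delta^2/2$, and take the triples from Lemma 1. For $v\in C(J)$ put
$$\Psi(v)=\sum_jw_jv(c_j)+\frac1A\int_{-1}^{S+1}v^*(s)\,ds.$$
The functional $\Psi$ is monotone. For constants $a$ it satisfies $\Psi(v+a)=\Psi(v)+\Lambda a$, with $0<\Lambda\le(S+3)/A$. Define
$$\Phi(u)=\Psi(v_u)+2\Lambda L\,N_\delta(u-u_0),\qquad u\in Z.$$
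This function is continuous and bounded below. Its first term is $\Lambda L$-Lipschitz, so $\Phi\ge\Phi(u_0)$ on $Z\setminus U$. By density,
$$\inf_Z\Phi=\inf_{E_m\cap U}\Phi.\tag{5}$$

Let $u\in E_m\cap U$. Choose $j$ with $|c_0-c_j|\le\tau:=t_j/(Aw_j)$, and apply Step 2 with $t=\delta t_j$. Apply Lemma 2 at $c_j$ with $\beta=\kappa\delta t_j$. We have $\beta/\tau=\kappa\delta Aw_j\le1$, so the interval in that lemma lies in $[-1,S+1]$. Since $\tilde v\le v_u$, either alternative gives
$$\Psi(\tilde v)\le\Psi(v_u)-\kappa^2\delta^2w_jt_j.$$
Together with (3), (4) and $\bar\rho(t_j)\le w_jt_j$, this yields
$$\inf_Z\Phi\le\limsup_n\Phi(u_n)\le\Phi(u)-(\kappa^2\delta^2-4mL\Lambda)\,w_jt_j\le\Phi(u)-\tfrac12\kappa^2\delta^2\min_iw_it_i.$$
The last decrement is positive and does not depend on $u$. This contradicts (5). ∎

**Proof of Theorem 1.** (i)⇒(ii). Let $f\in\mathcal F(X)$ and put $V(u,c)=\inf(f+c\|\cdot-u\|^2)$. The sets
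$$M(u,c,\alpha)=\{x:\ f(x)+c\|x-u\|^2\le V(u,c)+\alpha\},\qquad0<\alpha\le1,$$
are bounded, locally uniformly in $(u,c)$. Hence $V$ is locally Lipschitz, and for $(u',c')$ close enough to $(u,c)$ we have $M(u',c',\alpha/2)\subset M(u,c,\alpha)$.

It follows that the pairs $(u,c)$ for which some $M(u,c,\alpha)$ is covered by finitely many balls of radius $1/k$ form an open set. The intersection of these open sets over $k\in\mathbb N$ is the set $W$ of well-posed pairs. Thus $W$ and all its sections are $G_\delta$.

For one fixed $c$ we use the known argument of [L] and [BF]; compare [F]. On a reflexive space, a continuous function is Fréchet subdifferentiable at a dense set of points [BP]. Let $u$ be such a point for $V(\cdot,c)$. If $(u,c)\notin W$, there is a minimizing sequence with $x_n\to x$ weakly, $\|x_n-u\|\to r$ and $\gamma=r-\|x-u\|>0$. As in Step 2,
$$\limsup_nV(u+\theta(x_n-x),c)\le V(u,c)-cr\gamma\theta,\qquad0<\theta<1.$$
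Since $(x_n-x)$ is bounded and weakly null, subdifferentiability bounds the left side from below by $V(u,c)-o(\theta)$. This is a contradiction. Hence $\{u:(u,c)\in W\}$ is residual.

Intersect these residual sets over all rational $c>0$, and also over all $c\in K$ if $K$ is countable. If $K$ is uncountable, Lemma 1 shows that Proposition 1 applies. In that case write $K$ as a countable union of nonempty compact sets $K_i$. Intersect further with the residual sets given by the proposition for $K_i$, $q=2$, $g=f$ and all nonempty sets $D=\operatorname{dom}f\cap mB_X$, $m\in\mathbb N$. Every minimizing sequence lies eventually in one of these sets $D$, so the resulting residual set $\Omega$ satisfies (ii).

(ii)⇒(i). This follows from the theorem of [FR] quoted in the first paragraph. ∎

For Theorem 2 we need a special convex function. Let $P_n$ be the projection of $\ell_p$ onto its first $n$ coordinates, with $P_0=0$.

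**Lemma 3.** *For $1<p\le3/2$ there are a constant $C_p$ and a continuous convex function $h$ on $\ell_p$ such that $0\le h\le2\|\cdot\|^p$, $h\circ P_n\le h$ for all $n$, and*
$$\sum_{n\in\mathcal A(y)}|y(n)|^{p-1}\le C_p\qquad\text{for all }y\in\ell_p,$$
*where $\mathcal A(y)=\{n:\ h(y)-h(P_{n-1}y)<|y(n)|\}$.*

*Proof.* **Step 1.** Put $\eta=(p-1)/24$ and
$$w(s)=(1+s^{-1/2})^{-\eta},\qquad\chi(\xi)=\log w(e^\xi).$$
Then $0<w<1$, and direct differentiation gives
$$\chi'(\xi)=\frac{\eta}{2(1+e^{\xi/2})}\in(0,\eta/2),\qquad-\chi'/2\le\chi''\le0.$$
Since $s^2w''/w=\chi''+\chi'^2-\chi'\le0$, the function $w$ is increasing and concave. For $s\le1$ we have $w(s)\ge s^{1/2}/2$ and $\chi'(\log s)\ge\eta/4$. Hence
$$w'(s)\ge\tfrac\eta8s^{-1/2},\qquad0<s\le1.\tag{6}$$

Define $\Gamma(a,S)=S+a^pw(S/a)$ for $a,S>0$, and $\Gamma(0,S)=S$ for $S\ge0$. On the cone $0\le a\le R$ put $G(a,R)=\Gamma(a,R^p)^{1/p}$. This function is continuous. It is nondecreasing in both variables, because $0<\chi'<p$.

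We claim that $G$ is convex. It suffices to differentiate at $t=0$ along a line $(a(1+\alpha t),R(1+\beta t))$ through an interior point of the cone. Write $G^p=e^{L_1}+e^{L_2}$, where
$$L_1=p\log R,\qquad L_2=p\log a+\chi(\xi),\qquad\xi=p\log R-\log a.$$
Put $\theta_i=e^{L_i}/G^p$, and note that $\theta_1\ge1/2$. We have
$$\frac{pG''}G=\sum_{i=1}^2\theta_i\Big(L_i''+\frac{L_i'^2}p\Big)+\Big(1-\frac1p\Big)\theta_1\theta_2(L_1'-L_2')^2,$$
and the term with $i=1$ vanishes. With $\gamma=\beta-\alpha$,
$$\xi'=(p-1)\alpha+p\gamma,\qquad\xi''+2\alpha\xi'=(p-1)\alpha^2-p\gamma^2.$$
In what follows, $\chi'$ and $\chi''$ are the derivatives of $\chi$ at $\xi$. We obtain
$$\begin{aligned}L_2''+L_2'^2/p&=\chi'\cdot(\xi''+2\alpha\xi')+(\chi''+\chi'^2/p)\,\xi'^2\\&\ge\chi'\cdot\big((p-1)(2-p)\alpha^2-(p+p^2)\gamma^2\big)\ \ge\ \chi'\cdot\big(\tfrac{p-1}2\alpha^2-4\gamma^2\big).\end{aligned}$$
Moreover,
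$$(L_1'-L_2')^2=\big(p(1-\chi')\gamma-(p-1)\chi'\alpha\big)^2\ge\gamma^2/4-\chi'^2\alpha^2.$$
Since $(1-1/p)\theta_1\ge(p-1)/3$ and $\chi'\le(p-1)/48$, it follows that
$$\frac{pG''}{\theta_2G}\ge(p-1)\chi'\Big(\frac12-\frac{\chi'}3\Big)\alpha^2+\Big(\frac{p-1}{12}-4\chi'\Big)\gamma^2\ge0.$$
This proves the claim.

**Step 2.** Let $y$ be finitely supported and put $a_n=|y(n)|$. Set $H_n=0$ beyond the support of $y$, and define backwards
$$S_n=H_{n+1}+a_n^p,\qquad H_n=\Gamma(a_n,S_n),\qquad h(y)=H_1.$$
Then $0\le h(y)\le2\|y\|^p$. We have
$$H_n^{1/p}=G\big(a_n,\ \|(a_n,H_{n+1}^{1/p})\|_p\big).$$
By Step 1 and backward induction, $H_n^{1/p}$ is a convex function of $y$ on each finite-dimensional coordinate subspace. Thus $h$ is convex on the finitely supported vectors. It is bounded on bounded sets, hence Lipschitz on them, and so it extends to a continuous convex function on $\ell_p$.

**Step 3.** Keep $y$ finitely supported. The maps $\Gamma_n(H)=\Gamma(a_n,H+a_n^p)$ are increasing and concave on $[0,\infty)$. The derivative of $\Gamma_n$ at $H_{n+1}$ is
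$$k_n=1+a_n^{p-1}w'(S_n/a_n),$$
understood as $1$ if $a_n=0$. Put $Q_n=\prod_{i<n}k_i\ge1$. The concave map $\Gamma_1\circ\dots\circ\Gamma_{n-1}$ sends $H_n$ to $h(y)$ and $0$ to $h(P_{n-1}y)$, and its derivative at $H_n$ is $Q_n$. Hence
$$h(y)-h(P_{n-1}y)\ge Q_nH_n\ge Q_nS_n\ge0.$$

If $n\in\mathcal A(y)$, it follows that $a_n>0$ and $S_n/a_n<1/Q_n\le1$. In particular $Q_na_n^{p-1}<1$. By (6),
$$Q_{n+1}\ge Q_n(1+b),\qquad\text{where } b=\tfrac\eta8a_n^{p-1}Q_n^{1/2}\le\tfrac12.$$
Since $1-(1+b)^{-1/2}\ge b/3$ for $0\le b\le1/2$, we get
$$Q_n^{-1/2}-Q_{n+1}^{-1/2}\ge\tfrac\eta{24}a_n^{p-1}.$$
The sequence $(Q_n)$ is nondecreasing, so summation gives the required estimate with $C_p=24/\eta$.

For general $y\in\ell_p$, the inequality $h(P_ny)\le h(y)$ follows by continuity. Every finite subset of $\mathcal A(y)$ lies in $\mathcal A(P_ky)$ for large $k$, so the estimate of the sum extends as well. ∎

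**Proof of Theorem 2.** **Step 1.** Put $d=d(p)$, so that $d/(1+d)=p-1$. The set $K'=\{1/(4c):c\in K\}$ is a bi-Lipschitz image of $K$. Frostman's lemma [M, Theorem 8.8] gives a probability measure $\mu$ on $K'$ with $\mu(I)\le C|I|^d$ for all intervals $I$. Define
$$s(\sigma)=1+\mu((0,\sigma]),\qquad B(\sigma)=\int_0^\sigma s,\qquad\Delta(\sigma,\tau)=B(\sigma)-B(\tau)-s(\tau)(\sigma-\tau).$$
If $I$ is the interval between $\sigma$ and $\tau$, then $\Delta(\sigma,\tau)=\int_I|\sigma-\zeta|\,d\mu(\zeta)$. At most half of the mass $\mu(I)$ lies within distance $(\mu(I)/2C)^{1/d}$ of $\sigma$. Thus
$$\Delta(\sigma,\tau)\ge\tfrac12\mu(I)\,\big(\mu(I)/2C\big)^{1/d}.$$
Applying this on both sides of $\tau$, we find a constant $C_1$ such that
$$\mu\{\sigma:\ \Delta(\sigma,\tau)\le a\}\le C_1a^{p-1},\qquad\tau\in K',\ a\ge0.\tag{7}$$
Take $h$ and $C_p$ from Lemma 3, and choose $M>0$ with $C_1C_p(2/M)^{p-1}\le1/2$.

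**Step 2.** The operator $T:X\to\ell_p$, $Tx=(e_n^*(x))_n$, is bounded by the closed graph theorem. Subgradients of $h$ at points of $rB_{\ell_p}$ have norm at most $2(2r)^p/r$. Fix $r>0$ so small that this bound is at most $1/(6\|T\|)$.

Choose a sequence $(y_n,\sigma_n)$ in $rB_{\ell_p}\times K'$ which has every point of this product as a cluster point. Take $\zeta_n\in\partial h(y_n)$ and define affine functions
$$\ell_n(x)=3h(y_n)+3\zeta_n(P_{n-1}Tx-y_n)\le3h(P_{n-1}Tx).$$
The linear part $\ell_n'$ of $\ell_n$ has norm at most $1/2$. As $s_n:=s(\sigma_n)\in[1,2]$, there is $b_n\in(0,2]$ with $\|\ell_n'+b_ne_n^*\|^2=s_n$. Put
$$f_n=-M(\ell_n+b_ne_n^*)-M^2\big(B(\sigma_n)-s_n\sigma_n\big),\qquad f=\inf_nf_n.$$
The numbers $f_n(0)$ are bounded below, so $f$ is finite and $2M$-Lipschitz. Let $U=\{u:\|u\|<r/\|T\|\}$.

**Step 3.** Fix $u\in U$ and $c\in K$, and write $y=Tu$ and $\sigma=1/(4c)$. Since $f_n$ is affine,
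$$\begin{aligned}m_n:=\inf(f_n+c\|\cdot-u\|^2)&=f_n(u)-M^2s_n\sigma\\&=-M\big(\ell_n(u)+b_ny(n)\big)-M^2B(\sigma)+M^2\Delta(\sigma,\sigma_n).\end{aligned}$$
Along a subsequence with $(y_n,\sigma_n)\to(y,\sigma)$ we have $\ell_n(u)\to3h(y)$. Also $y(n)\to0$. Therefore
$$m:=\inf(f+c\|\cdot-u\|^2)=\inf_nm_n\le-3Mh(y)-M^2B(\sigma).\tag{8}$$

Suppose this infimum is attained at $x$, and put $R=\|x-u\|$. Then
$$f_n(x)+cR^2-m_n\ge cR^2-\tfrac12MR+M^2\sigma-2M|e_n^*(x-u)|\ge\tfrac34M^2\sigma-2M|e_n^*(x-u)|.$$
Hence $\liminf_n(f_n(x)+cR^2)>m$, while the infimum of this sequence is $m$. Some term therefore equals $m$, and for that index $m_n=m$. Now (8) gives
$$M\Delta(\sigma,\sigma_n)+3\big(h(y)-h(P_{n-1}y)\big)\le2|y(n)|.$$
Both terms on the left are nonnegative. So $\Delta(\sigma,\sigma_n)\le2|y(n)|/M$, and either $y(n)=0$ or $n\in\mathcal A(y)$.

By (7) and Lemma 3, the values of $\sigma$ for which the infimum is attained lie in a Borel set of $\mu$-measure at most
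$$C_1(2/M)^{p-1}\sum_{n\in\mathcal A(y)}|y(n)|^{p-1}\le\tfrac12.$$
The complement of this Borel set in $K'$ has positive $\mu$-measure, hence positive $\mathcal H^d$-measure. The same then holds for the corresponding set of coefficients $c$.

Finally, we make $f$ bounded. For any $2M$-Lipschitz function and any $c\in K$, points farther than $R_0=2M/\min K$ from $u$ give the perturbed function a larger value than $u$ does. Truncating $f$ above and below, without changing it on $U+R_0B_X$, therefore changes neither the infima nor the minimizers under consideration. ∎

**Proof of Corollary 1.** The space $L_p(\nu)$ is uniformly convex, and its modulus of smoothness has power type $\min\{p,2\}$ [LT]. If $p>3/2$, then $\bar\rho(t)\le Ct^{p_0}$ on $[0,1]$ for some $p_0\in(3/2,2)$. Since $d(p_0)>1$, every subset of $(0,\infty)$ is then $X$-null. Thus in both cases of (a) the set $K$ is $X$-null, and Theorem 1 gives (b). Clearly (b) implies (c).

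Suppose (a) fails. Then $p\le3/2$, and $K$ has a compact subset of positive $\mathcal H^{d(p)}$-measure. Choose disjoint sets $A_n$ of finite positive measure and put
$$e_n^*(x)=\nu(A_n)^{1/p-1}\int_{A_n}x\,d\nu.$$
These functionals have norm one, and $\sum_n|e_n^*(x)|^p\le\|x\|^p$. After normalization they satisfy the hypothesis of Theorem 2 for any equivalent norm. Hence (c) fails. ∎

## 2. Concluding remarks and results

**Remark 1.** (*The size of $X$-null sets.*) Since $\bar\rho$ is convex, $\liminf_{t\downarrow0}\bar\rho(t)/t=0$ means that $X$ is asymptotically uniformly smooth. If this fails, the $X$-null sets are countable by Lemma 1. If it holds, every interval contains an $X$-null Cantor set: choose the $2^k$ intervals of the $k$-th generation with a length for which $w=4^{-k}$ is admissible.

The whole half-line is $X$-null as soon as
$$\liminf_{t\downarrow0}t^{-3/2}\bar\rho(t)=0.\tag{9}$$
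Indeed, given $\theta\in(0,1)$, choose $0<t<\theta^2$ with $\bar\rho(t)\le\theta t^{3/2}$. Cover a unit interval by intervals of length $\sqrt t/\theta$, each with $w=\theta\sqrt t$. The sum of the weights is at most $2\theta^2$, and countable unions of $X$-null sets are $X$-null.

The space $\ell_{3/2}$ shows that (9) cannot be relaxed to $\bar\rho(t)=O(t^{3/2})$. By Theorem 2 with $K=[1,2]$, it also shows that the sets $R_u$ in [FR] cannot in general be required to have full Lebesgue measure.

**Remark 2.** (*Other radial perturbations.*) Under (9), one residual set of centres serves an infinite-dimensional family of perturbations. Call $\varphi:[0,\infty)\to\mathbb R$ a *profile* if it is continuous, is twice differentiable on $(0,\infty)$, and satisfies $\varphi'>0$ there. All the functions $cs^q$ with $c,q>0$ are profiles.

**Theorem 3.** *Let $X$ be reflexive and Kadec–Klee, and assume (9). Let $f$ be proper, lower semicontinuous and bounded below on bounded sets. Then there is a residual set $\Omega\subset X$ such that, for every $u\in\Omega$ and every profile $\varphi$, each bounded minimizing sequence for $f+\varphi(\|\cdot-u\|)$ has a norm cluster point.*

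*Proof.* Let $\Omega$ be the intersection of the residual sets from Proposition 1 for $g=f$, all $q\in\mathbb N$, all $K=[1/i,i]$ with $i\in\mathbb N$, and all nonempty sets $D=\operatorname{dom}f\cap mB_X$ with $m\in\mathbb N$.

Take $u\in\Omega$, a profile $\varphi$ and a bounded minimizing sequence $(x_n)$. We may assume that the sequence lies in one of these sets $D$ and that $\|x_n-u\|\to r$. If $r=0$ we are done. Otherwise put $b=r\varphi'(r)>0$. We claim that for large $q$,
$$\varphi(s)-\varphi(r)\le\frac bq\big((s/r)^q-1\big),\qquad0\le s\le m+\|u\|.\tag{10}$$

Write $s=re^t$. There are $C,\delta>0$, with $C\delta\le b/3$, such that the left side is at most $bt+Ct^2$ for $|t|\le\delta$. The right side is at least $bt+\frac b3\min\{qt^2,|t|\}$. This proves (10) for $|t|\le\delta$ once $q\ge3C/b$. For $s\le re^{-\delta}$, the left side is at most a negative constant and the right side is at least $-b/q$. For $s\ge re^\delta$, the right side tends to infinity uniformly as $q\to\infty$. The claim follows.

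Equality holds in (10) at $s=r$. Hence $(x_n)$ is minimizing on $D$ for $f+c\|\cdot-u\|^q$, where $c=b/(qr^q)$. By the choice of $\Omega$, it has a norm cluster point. ∎

**Remark 3.** (*Scope of the converse.*) The proof of Corollary 1 uses only uniform convexity, the power type of the modulus of smoothness and the functionals $e_n^*$. It therefore applies also to the Schatten classes $S_p$ on an infinite-dimensional Hilbert space, $1<p<\infty$, with diagonal entries as the functionals; see [T] for the moduli. We do not claim that being $X$-null is necessary for statement (ii) of Theorem 1 in every reflexive Kadec–Klee space.
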